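\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\toD}{\overset{D}{\rightarrow}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Short Proof of Consistency for the Extreme Spacing Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test for a medium tail of Rojo and Ott (2010) rests on their theorem that
$\ln\bar F_n(\ln X_{(n)})/\ln\bar F(\ln X_{(n)})\rightarrow1$ in probability.
This theorem is proved here in a few lines from the strong law of large numbers,
and its hypothesis on the decay of the tail is removed. The same construction
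gives the null distribution of the test and both consistency theorems for
long-tailed alternatives. The consistency theorem for short-tailed alternatives
is shown to be false as stated, and it is proved under conditions weaker than
those that its original proof uses.
\end{abstract}

%----------------------------------
\section{Introduction}
%----------------------------------

Whether a tail is lighter than, comparable to, or heavier than an exponential
tail matters whenever a sample is used to assess rare events. Parzen (1979) made
such distinctions through the density-quantile function, and Schuster (1984)
related them to the extreme spacing $S_n=X_{(n)}-X_{(n-1)}$, where
$X_{(1)}\le\dots\le X_{(n)}$ is an ordered random sample from $F$. Rojo (1996)
gave a classification through the residual life distribution, in which a medium
tail makes $S_n$ asymptotically exponential with an unknown rate $\theta$. Rojo
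and Ott (2010) obtained a test by estimating this rate. For other tests of tail
behavior see Bryson (1974) and Rodionov (2022).

Let $\bar F=1-F$, and let $\bar F_n(t)$ be the fraction of the sample that
exceeds $t$. The main theorem of Rojo and Ott, their Theorem 4, asserts that if
\begin{equation}\label{RO}
\bar F(y)/(\bar F(\ln y))^{\delta}\rightarrow0
\quad\mbox{as }y\rightarrow\infty,\mbox{ for some }\delta>2,
\end{equation}
then
\begin{equation}\label{main}
\frac{-\ln\bar F_n(\ln X_{(n)})}{-\ln\bar F(\ln X_{(n)})}\toP1 .
\end{equation}
All their results on the level and the consistency of the test depend on it.
Their proof, the only one known to us, bounds the difference $\bar F_n-\bar F$ by
the Dvoretzky--Kiefer--Wolfowitz inequality. It must then show that
$\bar F(\ln X_{(n)})$ stays well above $n^{-1/2}$, which is the source of
(\ref{RO}), and it treats upper and lower deviations by separate expansions. Two
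further lemmas are used to check (\ref{RO}).

The aim here is to prove (\ref{main}) directly and without (\ref{RO}). The idea
is that (\ref{main}) compares two logarithms that tend to infinity. Hence
$\bar F_n$ need not be close to $\bar F$: it is enough that their ratio be bounded
away from zero and infinity. Once the sample is built from partial sums of
exponential variables, this reduces to the fact that a positive sequence with a
finite positive limit is bounded away from zero and infinity.

The ingredients are classical. The exponential representation of order statistics
is in R\'enyi (1953). Brillinger (1969) and LePage, Woodroofe and Zinn (1981),
among others, use one exponential sequence for all sample sizes, as is done below.
Bounds in probability on $\bar F_n/\bar F$ are known as linear bounds; see Daniels
(1945), van Zuylen (1976), Shorack and Wellner (1978), and Wellner (1978) for much
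sharper results. No novelty is claimed for these tools, only for their application
to this test, and what is needed of them is proved in full.

Section 2 recalls the classification. Section 3 states the main theorem and its
consequences for the test. Section 4 shows that the consistency theorem of Rojo
and Ott for short tails needs an added hypothesis. The proofs are in the Appendix,
which begins with the main theorem. Theorem $k$ of Rojo and Ott (2010) is cited as
Theorem RO$k$.

%----------------------------------
\section{Classification Based on the Cumulative Hazard}
%----------------------------------

Throughout, $F$ is continuous and $\bar F(x)>0$ for all $x$. Rojo and Ott assume
continuity, and (\ref{RO}) presupposes positivity. The cumulative hazard
$H=-\ln\bar F$ is then finite and nondecreasing, and it tends to infinity. A
density $f$ is assumed only where the failure rate $r=f/\bar F$ is mentioned, and
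then $H(x)-H(y)=\int_y^x r(u)\,du$. In terms of $H$, the classification of Rojo
(1996) reads as follows.

\begin{definition}\label{def}
The distribution $F$ is short-, medium-, or long-tailed if, for every $t>0$, the
limit of $H(x+t)-H(x)$ as $x\rightarrow\infty$ exists and is, respectively,
infinite, finite and positive, or zero.
\end{definition}

A positive function $h$ is regularly varying with index $\gamma$ if
$h(\lambda x)/h(x)\rightarrow\lambda^{\gamma}$ as $x\rightarrow\infty$ for every
$\lambda>1$. The cases $\gamma=0$ and $\gamma=\infty$ are called slow and rapid
variation. Only these definitions will be used.

%----------------------------------
\section{Level and Consistency of the Test}
%----------------------------------

The statistic of Rojo and Ott is
\[
T_n=\hat\theta_nS_n,\qquad
\hat\theta_n=\frac{-\ln\bar F_n(\ln X_{(n)})}{\ln X_{(n)}} .
\]
These quantities, and the ratio in (\ref{main}), are well defined once $X_{(n)}$
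is large, and may be given any value otherwise. At level $\alpha\in(0,1)$, a
medium tail is rejected in favor of a short tail if $T_n<-\ln(1-\alpha)$, and in
favor of a long tail if $T_n>-\ln\alpha$.

The main result is Theorem RO4 with the hypothesis (\ref{RO}) deleted.

\begin{theorem}\label{thm:main}
For every $F$ as above,
$\ln\bar F_n(\ln X_{(n)})-\ln\bar F(\ln X_{(n)})$ is bounded in probability, and
(\ref{main}) holds.
\end{theorem}

Thus $\hat\theta_n$ may be replaced by $g(X_{(n)})$, where
\[
g(x)=\frac{H(\ln x)}{\ln x}.
\]
The increment of $H$ across the extreme spacing has the standard exponential
distribution $Exp(1)$, whatever $F$ and $n$ may be. To compare $T_n$ with a number
$s>0$, one therefore compares this increment with
\[
D_s(x)=H(x)-H\left(x-\frac{s}{g(x)}\right)
\]
at $x=X_{(n)}$. This handles the null hypothesis and both alternatives at once.
The resulting condition resembles that of Gnedenko (1943) for the Gumbel domain of
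attraction, with $1/g$ as the auxiliary function.

\begin{lemma}\label{lem}
Let $0\le c\le\infty$, and suppose that $D_s(x)\rightarrow cs$ as
$x\rightarrow\infty$ for every $s>0$. Then $T_n\toD E/c$, where $E\sim Exp(1)$.
This means $T_n\toP0$ if $c=\infty$, and $T_n\toP\infty$ if $c=0$.
\end{lemma}

The next three theorems are instances of $c=1$, $c=\infty$, and $c=0$.

\begin{theorem}\label{thm:null}
If $F$ is medium-tailed, then $\theta=\lim_{x\rightarrow\infty}H(x)/x$ exists in
$(0,\infty)$, $\hat\theta_n\toP\theta$, and $T_n\toD Exp(1)$. Hence both tests
have asymptotic level $\alpha$ at $F$.
\end{theorem}

\begin{theorem}\label{thm:short}
Suppose that either
\begin{itemize}
\item[(i)] $r(x)\ge\kappa H(x)$ for some $\kappa>0$ and all large $x$; or
\item[(ii)] $H(\ln x)$ is slowly varying, $r(\ln x)/r(x)\rightarrow0$, and
$H(x)\le Cxr(x)$ for some $C$ and all large $x$.
\end{itemize}
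Then $T_n\toP0$, so the test against short tails is consistent at $F$.
\end{theorem}

The relation of this statement to Theorem RO7 is explained in Section 4.

\begin{theorem}\label{thm:long}
Suppose that either
\begin{itemize}
\item[(i)] $r$ is eventually nonincreasing and $r(x)/r(\ln x)\rightarrow0$; or
\item[(ii)] $\bar F$ is regularly varying with index $-\beta$, where
$0\le\beta<\infty$.
\end{itemize}
Then $T_n\toP\infty$, so the test against long tails is consistent at $F$.
\end{theorem}

Part (i) is Theorem RO8 without (\ref{RO}). Part (ii) is Theorem RO9 without
(\ref{RO}) and without its differentiability and monotonicity conditions.

\head{Example 1} For the Weibull distribution, $H(x)=x^{\tau}$ and
$r(x)=\tau x^{\tau-1}$. Theorem \ref{thm:short}(ii) applies if $\tau>1$, Theorem
\ref{thm:null} if $\tau=1$, and Theorem \ref{thm:long}(i) if $0<\tau<1$.

%----------------------------------
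\section{Comparison with the Rojo--Ott Theorem for Short Tails}
%----------------------------------

Theorem RO7 asserts consistency at every short-tailed $F$ satisfying (\ref{RO})
for which $H(\ln x)$ is regularly varying with index $\gamma\in[0,\infty]$,
provided that $r(\ln x)/r(x)\rightarrow0$ when $\gamma=0$. Its proof uses more
than this. For $\gamma>0$ it replaces $H$ by an asymptotically equivalent function
with $r/H\rightarrow\gamma$, and for $\gamma=0$ it uses $H(x)\sim xr(x)$. When $F$
itself has these properties, Theorem \ref{thm:short} applies.

Theorem \ref{thm:short} also gives Theorem RO7 whenever $r$ is eventually
nondecreasing. Indeed, if $\gamma>0$ then
$r(x)/H(x)\ge1-H(x-1)/H(x)\rightarrow1-e^{-\gamma}>0$, and if $\gamma=0$ one uses
$H(x)\le xr(x)+O(1)$.

Some added condition is needed, because an asymptotically negligible change in $H$
can alter the spacings completely. In the following examples $r(x)=e^x$ for $x<2$
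and $H(x)=\int_{-\infty}^xr(u)\,du$, so that $F$ is continuous and strictly
increasing.

\head{Example 2} Let $r=\sqrt k$ on $J_k=[k,k+k^{-1/4}]$ for $k=2,3,\dots$, and
let $r(x)=e^x$ on the rest of $[2,\infty)$.

\head{Example 3} Let $r=\sqrt k$ on the same intervals $J_k$, and let
$r(x)=e^{x^2}$ on the rest of $[2,\infty)$.

\head{Example 4} Put $p_0=3$, $q_0=4$, $p_{k+1}=e^{p_k}$, and $q_{k+1}=e^{q_k}$.
Let $r(x)=\sqrt{\ln x}$ on $B=\bigcup_{k\ge0}[p_k,q_k]$, and let $r(x)=x$ on the
rest of $[2,\infty)$. Here put $J_k=[p_k,p_k+1]\subset B$.

\begin{proposition}\label{prop}
Examples 2, 3 and 4 satisfy the hypotheses of Theorem RO7, with $\gamma=1$,
$\infty$ and $0$ respectively. In each of them, $T_n\toP\infty$ along a
subsequence of sample sizes.
\end{proposition}

Along this subsequence the power against the true, short-tailed, alternative tends
to zero. Theorem RO7 is therefore false as stated in each of its three cases.

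%----------------------------------
\section{Appendix}
%----------------------------------

\noindent{\bf Proof of Theorem \ref{thm:main}}: Let $\Gamma_1<\Gamma_2<\cdots$ be
the partial sums of independent $Exp(1)$ variables. The density of
$(\Gamma_1,\dots,\Gamma_{n+1})$ is $e^{-x_{n+1}}$ on $0<x_1<\dots<x_{n+1}$. It is
constant in the first $n$ coordinates, so the ratios $\Gamma_k/\Gamma_{n+1}$,
$1\le k\le n$, are distributed as uniform order statistics. The theorem concerns
only the law of the sample for each $n$, and so we may take
\begin{equation}\label{rep}
X_{(n-k+1)}=\bar F^{-1}(\Gamma_k/\Gamma_{n+1}),\qquad 1\le k\le n.
\end{equation}
Here $\bar F^{-1}(u)=\min\{x:\bar F(x)\le u\}$, which exceeds $t$ exactly when
$u<\bar F(t)$.

By the strong law, $\Gamma_k/k\rightarrow1$ almost surely. Fix such an outcome.
Then $X_{(n)}\rightarrow\infty$, and there are numbers $0<a<b<\infty$, depending
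on the outcome, with $a\le\Gamma_k/k\le\Gamma_{k+1}/k\le b$ for all $k\ge1$.

Let $t=\ln X_{(n)}$, and let $k=n\bar F_n(t)$ be the number of observations above
$t$. Since $t<X_{(n)}$, we have $k\ge1$. By (\ref{rep}),
$\Gamma_k/\Gamma_{n+1}\le\bar F(t)\le\Gamma_{k+1}/\Gamma_{n+1}$, the upper bound
being trivial if $k=n$. Division by $\bar F_n(t)=k/n$ gives
\[
\frac ab\;\le\;\frac{\Gamma_k/k}{\Gamma_{n+1}/n}
\;\le\;\frac{\bar F(t)}{\bar F_n(t)}
\;\le\;\frac{\Gamma_{k+1}/k}{\Gamma_{n+1}/n}\;\le\;\frac ba .
\]
Thus $|\ln\bar F_n(t)-\ln\bar F(t)|\le\ln(b/a)$. Dividing by $-\ln\bar F(t)$,
which tends to infinity, proves (\ref{main}). \done

\head{Proof of Lemma \ref{lem}} Keep the construction (\ref{rep}) and the fixed
outcome. The preceding proof shows that $T_n/W_n\rightarrow1$, where
$W_n=g(X_{(n)})S_n$. Since $F$ is continuous, (\ref{rep}) gives
\begin{equation}\label{E}
H(X_{(n)})-H(X_{(n)}-S_n)=\ln(\Gamma_2/\Gamma_1)=:E
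\end{equation}
for all $n\ge2$, and $E\sim Exp(1)$ because $\Gamma_1/\Gamma_2$ is uniform. Let
$s>0$. If $cs>E$, then eventually $D_s(X_{(n)})>E$. As $H$ is nondecreasing,
(\ref{E}) then forces $S_n<s/g(X_{(n)})$, that is, $W_n<s$. In the same way,
$cs<E$ forces $W_n>s$ eventually. Hence $W_n\rightarrow E/c$, and so
$T_n\rightarrow E/c$. \done

\medskip
In the next three proofs $s>0$ is fixed, $x$ is large, and $y=x-s/g(x)$, so that
$D_s(x)=H(x)-H(y)$. Since $x-y=s\ln x/H(\ln x)=o(\ln x)$, we always have
$y/x\rightarrow1$.

\head{Proof of Theorem \ref{thm:null}} The limit in Definition \ref{def} is
additive and nondecreasing in $t$, so it equals $\theta t$ for some
$0<\theta<\infty$. Averaging the increments $H(m+1)-H(m)$ over the integers and
using monotonicity gives $H(x)/x\rightarrow\theta$. Thus $g(x)\rightarrow\theta$,
and $\hat\theta_n\toP\theta$ by Theorem \ref{thm:main}. If $0<t_1<s/\theta<t_2$,
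then eventually
\[
H(x)-H(x-t_1)\le D_s(x)\le H(x)-H(x-t_2).
\]
The two bounds tend to $\theta t_1$ and $\theta t_2$. Hence $D_s(x)\rightarrow s$,
and Lemma \ref{lem} applies with $c=1$. \done

\head{Proof of Theorem \ref{thm:short}} In case (i), $y\ge\ln x$, so
$r\ge\kappa H(\ln x)$ on $[y,x]$. Therefore
\[
D_s(x)\ge\frac{s}{g(x)}\,\kappa H(\ln x)=\kappa s\ln x\rightarrow\infty .
\]
In case (ii), every $u\in[y,x]$ satisfies $u\le x\le2u$. By slow variation and the
bound on $H$,
\[
g(x)\le\frac{H(\ln 2u)}{\ln u}\le\frac{2H(\ln u)}{\ln u}\le2Cr(\ln u).
\]
It follows that
\[
D_s(x)\ge s\inf_{y\le u\le x}\frac{r(u)}{g(x)}
\ge\frac{s}{2C}\inf_{u\ge y}\frac{r(u)}{r(\ln u)}\rightarrow\infty .
\]
In both cases Lemma \ref{lem} applies with $c=\infty$. \done

\head{Proof of Theorem \ref{thm:long}} In case (i), let $r$ be nonincreasing on
$[x_0,\infty)$. Then $H(\ln x)\ge H(\ln y)\ge(\ln y-x_0)\,r(\ln y)$, so that
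$g(x)\ge r(\ln y)/2$ for large $x$. Therefore
\[
D_s(x)\le\frac{s\,r(y)}{g(x)}\le\frac{2s\,r(y)}{r(\ln y)}\rightarrow0 .
\]
In case (ii), for each $\lambda>1$ we eventually have $x\le\lambda y$, so
$D_s(x)\le H(\lambda y)-H(y)\rightarrow\beta\ln\lambda$. Letting
$\lambda\downarrow1$ gives $D_s(x)\rightarrow0$. In both cases Lemma \ref{lem}
applies with $c=0$. \done

\head{Proof of Proposition \ref{prop}} In each example $r\rightarrow\infty$, so
$F$ is short-tailed and $H(x)/x\rightarrow\infty$. Condition (\ref{RO}) holds as
soon as $H(\ln x)=o(H(x))$. We check this, the remaining hypotheses of Theorem
RO7, and the two relations
\begin{equation}\label{bad}
\int_{J_k}r(u)\,du\rightarrow\infty,\qquad
\frac{\inf_{J_k}g}{\sup_{J_k}r}\rightarrow\infty .
\end{equation}

In Example 2, $0\le e^x-H(x)\le\sum_{2\le k\le x}k^{-1/4}e^{k+1}=o(e^x)$. Thus
$H(\ln x)\sim x=o(H(x))$, $\gamma=1$, and $g(x)\sim x/\ln x$. The first quantity
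in (\ref{bad}) equals $k^{1/4}$, and the second is asymptotic to $\sqrt k/\ln k$.

In Example 3, $g$ is at least as large as in Example 2, so (\ref{bad}) still
holds. For fixed $t>0$ and large $x$, the intervals $J_k$ cover at most half of
$[x+t/2,x+t]$. Hence $H(x+t)\ge(t/4)e^{(x+t/2)^2}$, while $H(x)\le xe^{x^2}$. Thus
$\gamma=\infty$, and $H(\ln x)\le H(x-1)=o(H(x))$.

In Example 4, a point $x>4$ lies in $B$ exactly when $\ln x$ does, and so
$r(\ln x)/r(x)\rightarrow0$. Since $r(x)\le x$ for $x\ge2$, we have
$H(\ln x)=O((\ln x)^2)=o(H(x))$ and $H(x+t)-H(x)=O(x)=o(H(x))$. The latter gives
$\gamma=0$. By induction, $q_{k-1}\le p_k/2$ for $k\ge1$, whence
$H(p_k)\ge\int_{p_k/2}^{p_k}u\,du=3p_k^2/8$. Uniformly on $J_k$ we have
$p_{k-1}\le\ln x\sim p_{k-1}$, so that $r\sim\sqrt{p_{k-1}}$ and
$g\ge(3/8+o(1))p_{k-1}$ there. This proves (\ref{bad}).

Finally, choose $n_k$ with $\ln n_k$ within $1$ of the midpoint of the interval
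$H(J_k)$, whose length tends to infinity by (\ref{bad}). In the construction
(\ref{rep}), both $H(X_{(n)})$ and $H(X_{(n-1)})$ equal $\ln n+O(1)$ almost
surely. So for $n=n_k$ and large $k$, both observations lie in $J_k$. By (\ref{E})
and (\ref{bad}),
\[
W_{n_k}\ge E\,\frac{\inf_{J_k}g}{\sup_{J_k}r}\rightarrow\infty ,
\]
and $T_n/W_n\rightarrow1$ completes the proof. \done

\end{document}
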